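# Combining Multiple Heuristics Without Visiting Every Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource sharing schedule runs $k$ heuristics concurrently, each with a fixed share of the resources, until one of them solves the given instance. Sayag, Fine and Mansour showed that, for constant $k\ge3$, an optimal schedule for $n$ instances with known costs can be computed in time $O(n^{k-1})$. We lower this exponent for every constant $k\ge 3$, using deterministic algorithms on the real RAM. An exactly optimal schedule can be computed in time $O(n^{k-1-\varepsilon_k})$, where $\varepsilon_k=\Omega(1/(k\log^2k))$. If a relative error of $n^{-C}$ is allowed, for an arbitrary fixed $C$, the time drops to $O(n^{(1-\gamma)(k-1)})$, where $\gamma>0$ depends on $C$ but not on $k$. We also reduce $(\min,+)$-convolution to the case of three heuristics.

## 1 Introduction

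Heuristics for a hard problem such as SAT tend to be fast on different inputs, so it often pays to run several of them side by side. Given the cost of each of $k$ heuristics on each of $n$ training instances, one would like to find the division of resources that minimizes the total cost.

Sayag, Fine and Mansour [18] formalized this as the *resource sharing* problem. Their main theorem solves it in time $O(n\log n)$ for $k=2$ and $O(n^{k-1})$ for constant $k\ge3$. Their algorithm divides the space of schedules by a hyperplane arrangement and spends constant amortized time per cell. The arrangement can have $\Theta(n^{k-1})$ cells, so a faster algorithm cannot visit them all.

Our first result is an exact algorithm with running time $O(n^{k-1-\varepsilon_k})$ for every constant $k\geq 3$, where $\varepsilon_k=\Omega(1/(k\log^2k))$. In particular, three heuristics can be combined optimally in truly subquadratic time. Our second result removes a constant *fraction* of the exponent at any fixed inverse polynomial accuracy. For every $C$ there is a $\gamma>0$, independent of $k$, such that a schedule within a factor $1+n^{-C}$ of optimal can be found in time $O(n^{(1-\gamma)(k-1)})$.

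Both algorithms are deterministic, run on the real RAM, and accept arbitrary positive costs. The numbers $\varepsilon_k$ and $\gamma$ are very small, and the algorithms are not meant to be practical. We do not know whether a constant fraction of the exponent can also be removed for the exact problem.

To our knowledge, the exponent $k-1$ has not been improved before. Petrik and Zilberstein [17] studied such portfolios independently of [18]. Later work includes approximation and online algorithms for task switching schedules [20], and approximation algorithms for indivisible resources [5].

Our tools come from recent work in fine-grained complexity. Alman and Vassilevska Williams [2] refuted the 3SUM and APSP hypotheses by computing selected entries of thin matrix products. We need their data structure with a different trade-off, and give a full proof of a suitable variant. Our use of it follows the block decomposition for 3SUM [13], its algebraic extension [3], and the reduction of real comparisons to matrix products in [8], derandomized in [7]. The second algorithm uses the recent refutation of the hyperclique hypothesis (see [6]). Some such tool is to be expected. We show that a truly subquadratic algorithm for $k=3$ gives one for $(\min,+)$-convolution, and none was known before [2].

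Section 2 presents the model. Section 3 gives the exact algorithm and the reduction from convolution. Section 4 gives the algorithm for near optimal schedules.

## 2 Model

The input is a *processing cost matrix* $\mathcal T=[\tau_{i,j}]$, where $\tau_{i,j}>0$ is the cost of heuristic $j\in[k]$ on instance $i\in[n]$. A *schedule* is a vector $s$ of nonnegative shares that sum to one, and

$$cost_{rs}(\mathcal T,s)=\sum_{i=1}^n\min_{j}\frac{\tau_{i,j}}{s_j}.$$

A heuristic that attains the minimum is a *completing heuristic* for $i$. This notion depends only on the ratios of the shares, so we also use it for unnormalized vectors.

An *assignment* is a map $\sigma:[n]\to[k]$. Its *loads* are $L_j(\sigma)=\sum_{i:\sigma(i)=j}\tau_{i,j}$. For $L\in\mathbb R^k$ put $\Phi(L)=\sum_j\sqrt{|L_j|}$, and write $\Phi(\sigma)=\Phi(L(\sigma))$.

**Lemma 1.** *(1) For every assignment $\sigma$, the schedule $s_j=\sqrt{L_j(\sigma)}/\Phi(\sigma)$ costs at most $\Phi(\sigma)^2$. (2) If $\sigma$ sends every instance to a completing heuristic of a schedule $s$, then $\Phi(\sigma)^2\le cost_{rs}(\mathcal T,s)$.*

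*Proof.* For any $s$ and $\sigma$, the cost of $s$ is at most $\sum_{j:L_j>0}L_j/s_j$, with equality in the situation of (2). Substitution gives (1), and the Cauchy–Schwarz inequality gives (2). ∎

It therefore suffices to minimize $\Phi$ over assignments.

We work on the real RAM, with arithmetic, square roots and comparisons on reals, and the usual operations on $O(\log n)$-bit words. As in [18], $k$ is constant, and the factors hidden in running times may depend on it. Dependence on $k$ in an exponent is always displayed. The notation $\tilde O$ hides polylogarithmic factors, and we assume throughout that $n$ is large.

## 3 Resource Sharing Scheduler

This section proves the following theorem.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every constant $k\ge3$, an optimal resource sharing schedule can be computed deterministically on the real RAM in time $O(n^{k-1-\varepsilon_k})$, where $\varepsilon_k=c_0/(k\log^2k)$.*

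**Algorithm overview:** We reduce the problem to $O(n^{k-3})$ subproblems in which only two shares vary. In each of these we divide the plane into boxes. In most boxes, the load vector has the form

$$P_u+Q_v+x\mathbf e_1+y\mathbf e_2,\qquad u,v\in[g],$$

where $g$ is a small power of $n$. The vectors $P_u$ are common to a row of boxes, and the vectors $Q_v$ to a column. There are $O(n^2/g)$ relevant combinations of a box and a pair $(x,y)$. For each of them we find the best $(u,v)$ in time $\tilde O(\sqrt g)$, by binary search in sorted lists that are never written down. Ranks in these lists are read from thin matrix products.

We first describe the matrix products, then the search, and finally the two geometric reductions.

**Thin Matrix Products:** The data structure of [2] rests on an identity of Schönhage [19]. We use the following variant. It relies on a combinatorial design [16], as does a related construction in [6], and on the restriction of characters to lines, as in matching vector codes [12].

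**Lemma 3.** *Let $b\ge1$ be an integer, $a=3b$ and $B=2^ba^{96b-1}$. Work over a field with a primitive $a$-th root of unity $\zeta$. For a $B\times4b^2$ matrix $X$ and a $4b^2\times B$ matrix $Y$ there are identities*

$$(XY)_{uv}=\frac1{a^2}\sum_{\omega\in\Omega_{uv}}U_\omega(X)V_\omega(Y)-\sum_{l=1}^{b^2}U_{uvl}(X)V_{uvl}(Y).\tag{1}$$

*Here all the $U$'s and $V$'s are fixed linear forms, and each $\Omega_{uv}$ is a subset of size $a^2$ of a common set $\Omega$ of size $a^2B^2/4^b$.*

*Proof.* A word in $[32]^{3b}$ agrees in at least $b$ places with at most $8^b32^{2b}$ words. So we can greedily choose $4^b$ words, any two of which agree in fewer than $b$ places. Their graphs give $4^b$ sets $T_r\subseteq[96b]$ of size $a$, with pairwise intersections smaller than $b$.

Let $G=\mathbb Z_a^{96b}$, and let $\mathbf 1_r\in G$ be the indicator of $T_r$. An *$r$-line* is a coset of the subgroup generated by $\mathbf 1_r$. Let $F=\{b,\dots,a-1\}$. For $f\in F$ fix a subset $T_{r,f}\subseteq T_r$ of size $f$, and put $\chi_{r,f}(z)=\zeta^{\sum_{l\in T_{r,f}}z_l}$. Then

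$$\chi_{r',f}(z+x\mathbf 1_r)=\chi_{r',f}(z)\,\zeta^{x|T_{r',f}\cap T_r|}.$$

The frequency $|T_{r',f}\cap T_r|$ equals $f$ if $r'=r$, and is smaller than $b$ otherwise.

Split the rows of $X$ into $2^b$ equal bands, and likewise the columns of $Y$. Match the $4^b$ pairs of bands with the indices $r$. Each band has as many members as there are $r$-lines. For each $r$, identify the members of each of its two bands with the $r$-lines. Let $u_r(z)$ and $v_r(z)$ be the row and the column that correspond to the line through $z$. Index the inner dimension by $F\times F$. For $(z,z')\in\Omega:=G^2$ define $U=\sum_rU^r$ and $V=\sum_rV^r$, where

$$U^r(z,z')=\sum_{f,f'\in F}X[u_r(z),(f,f')]\,\chi_{r,f}(z)\chi_{r,f'}(z'),$$

$$V^r(z,z')=\sum_{f,f'\in F}Y[(f,f'),v_r(z')]\,\chi_{r,f}(z)^{-1}\chi_{r,f'}(z')^{-1}.$$

An entry $(u,v)$ determines an index $r$ and two $r$-lines, $\{z+x\mathbf 1_r\}$ and $\{z'+y\mathbf 1_r\}$. Let $\Omega_{uv}$ be their product. On this set, expand

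$$U=\sum_{0\le f,f'<a}\hat U(f,f')\zeta^{fx+f'y},\qquad V=\sum_{0\le f,f'<a}\hat V(f,f')\zeta^{-fx-f'y}.$$

By orthogonality, the average of $UV$ over $\Omega_{uv}$ is $\sum_{f,f'}\hat U(f,f')\hat V(f,f')$.

The summands $U^r$ and $V^r$ contribute only to frequencies in $F\times F$. For $r'\ne r$, the summand $U^{r'}$ contributes only where $f'<b$, and $V^{r'}$ only where $f<b$. Hence the frequencies in $F\times F$ contribute exactly $(XY)_{uv}$. If $f<b\le f'$ then $\hat U=0$, and if $f'<b\le f$ then $\hat V=0$. The remaining $b^2$ frequencies give the second sum in (1). ∎

We also use Coppersmith's theorem [10] (see [6, Theorem 2.1]): an $M\times D$ and a $D\times M$ matrix of $O(\log M)$-bit integers can be multiplied in time $\tilde O(M^2)$ when $D\le M^{1/6}$. The use of such products during preprocessing also appears in [1].

**Lemma 4.** *Fix an integer $\kappa\ge1$. For every fixed integer $\Delta\ge2$ there is a $\lambda=O_\kappa(\Delta\log^2\Delta)$ with the following property. Suppose that $N\ge R^\lambda$ and $D\le R^\Delta$. Then an $N\times D$ and a $D\times N$ zero-one matrix can be preprocessed in time $\tilde O(N^2/R)$, so that any entry of their product can be computed in time $\tilde O(R^{1/\kappa})$.*

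*Proof.* Choose $b=O_\kappa(\log\Delta)$ with $27\Delta b^3\le2^{b/\kappa}$, and let $a,B$ be as in Lemma 3. We may assume $R\ge2^b$, since otherwise $D$ is constant. Put

$$t=\lceil(\log_2R)/b\rceil,\qquad m=\Delta bt,\qquad\lambda=8\Delta\log_2B.$$

Then $\lambda$ is as claimed, $R\le2^{bt}=O(R)$, $D\le2^m$ and $N\ge B^{4m}$. Moreover,

$$a^{2t}\sum_{l\le t}\binom ml\le(3a^2m/t)^t=(27\Delta b^3)^t\le2^{bt/\kappa}.\tag{2}$$

Work modulo a prime that is $1$ modulo $a$, exceeds $R^\Delta$, and is $O(R^\Delta)$. The prime and $\zeta$ can be found by trial in time $O(N)$. Pad the outer dimension to a multiple of $B^m$, and the inner dimension to $4^mb^2$.

Identity (1) is bilinear, so it remains valid when the entries are matrix blocks. It replaces a product by $|\Omega|$ *shared* products and $B^2$ *private* products. The private product for $(u,v)$ is the second sum in (1), with its $b^2$ terms concatenated along the inner dimension. In each new product the outer dimension is divided by $B$ and, after padding, the inner dimension is divided by $4$.

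Apply this step recursively. Stop a branch as soon as it has taken $t$ shared steps, and store the entire product there. Stop all other branches at depth $m$, where the inner dimension is constant, and store only the two factors.

Since $|\Omega|\le B^2$, forming all the factors takes time $O((2B^2)^m\cdot4^mN)=O(N^2/R)$. At depth $l$ there are $\binom{l-1}{t-1}B^{2l}(a^2/4^b)^t$ stored products. Each has outer dimension at least $B^{3m}\ge(4^mb^2)^6$, so it takes time $\tilde O(N^2/B^{2l})$. By (2), the total is

$$\tilde O\Big(N^2\binom mt(a^2/4^b)^t\Big)=\tilde O(N^22^{-bt})=\tilde O(N^2/R).$$

A query descends into $a^2$ shared children and one private child of each node that it visits. By (2) it reaches $O(R^{1/\kappa})$ leaves, and each leaf takes constant time. ∎

**Semialgebraic Arrangements:** We recall two standard facts [4]. A fixed first-order formula over the reals is equivalent to a Boolean combination of polynomial sign conditions, so it can be evaluated in constant time. A subset of $\mathbb R$ defined by such a formula has a bounded number of boundary points, uniformly in the parameters. We also need cuttings.

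**Theorem 5 ([9,15]).** *Fix $d$ and a degree bound. Suppose we are given $N$ points in $\mathbb R^d$, $M$ polynomials in $d$ variables, and $r\ge1$. In deterministic time $O((N+M)r^{2d})$ we can partition the points into $O(r^{2d})$ classes, and list at most $M/r$ polynomials for each class, so that every unlisted polynomial has constant sign on that class.*

This is the usual hierarchical cutting. For a large constant $r_0$, one computes a $(1/r_0)$-net of the polynomials in linear time [15], decomposes its arrangement into at most $r_0^{2d}$ cells of constant description [9], and recurses in each cell.

A *table* has $N$ rows and $N$ columns, each of which holds $g$ vectors in $\mathbb R^k$. A *term* is a real semialgebraic function of at most $c$ vectors of a row and at most $c$ vectors of a column, specified by their positions in $[g]$. The functions come from a fixed finite collection that may depend on $k$, but $c$ is an absolute constant. A term has a value at every pair of a row and a column.

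**Lemma 6.** *There is a $\lambda=O(k\log^2k)$ such that the following holds whenever $N\ge g^\lambda$. A table and $O(g^c)$ lists of $O(g^c)$ terms each can be preprocessed in time $\tilde O(N^2)$. Afterwards, given a row, a column, a list and a rank, we can find the term of that rank in time $\tilde O(\sqrt g)$.*

*Proof.* We may assume that $g$ is large. At a given row and column, order a list by value, breaking ties by position, and denote this order by $\prec$. Let $l,u$ be terms of the list or $\pm\infty$, and let $I$ be an interval of positions. Define

$$K_1=\#\{z\in I:l\prec z\prec u\},\qquad K_2=\#\{(z',z,z''):z\in I,\ l\prec z'\preceq z\preceq z''\prec u\}.$$

*Selection from counts.* Suppose that $m$ terms lie strictly between $l$ and $u$. The one of rank $\rho$ among them contributes $\rho(m+1-\rho)$ to $K_2$, and the average contribution is $(m+1)(m+2)/6$. Start with $I$ equal to the whole list. Repeatedly halve $I$, keeping a half with $K_1>0$ that maximizes $K_2/K_1$. This ends at a term whose contribution is at least the average, so $\min(\rho,m+1-\rho)\ge(m+1)/6$.

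One more count gives $\rho$. Either this is the term we want, or it replaces $l$ or $u$ and leaves at most $5m/6$ candidates. Thus $O(\log^2g)$ counts suffice.

*Computing the counts.* Each count is a sum of zero-one tests, and each test reads at most $d=5ck$ coordinates of the row. Over all lists and all choices of $l,u,I$, there are at most $R=g^{9c}$ tests, counted with multiplicity.

For one test, view the rows as points in $\mathbb R^d$. Each column gives $O(1)$ polynomials whose signs decide the test. Apply Theorem 5 with $r=R$, and call a column *exceptional* for a class if one of its polynomials is listed. The $N\times N$ truth matrix of the test is $XY+E$, where:

- $X$ records the class of each row;
- $Y$ records the common outcome for a class and a nonexceptional column, and is zero at exceptional columns;
- $E$ is supported on the $O(N^2/R)$ exceptional entries, which we evaluate directly.

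For each count, concatenate the factors of its tests, and store the sum of their matrices $E$ in a dictionary. The dictionaries have total size $O(N^2)$. There are at most $R$ products, each with inner dimension at most $R^{2d+2}$. Preprocess them by Lemma 4, with $\Delta=2d+2$ and $\kappa=18c$.

This requires $N\ge g^\lambda$ for some $\lambda=O(k\log^2k)$. The products take total time $\tilde O(N^2)$, and the cuttings take time $O(NR^{2d+1})=O(N^2)$. Each count then takes time $\tilde O(R^{1/\kappa})=\tilde O(\sqrt g)$. ∎

**The Cost Function in Each Box:** Given $g^2$ vectors $M_{uv}\in\mathbb R^k$, a *box query* specifies reals $x,y$ and asks for a pair $(u,v)$ that minimizes

$$f_{uv}(x,y)=\Phi(M_{uv}+x\mathbf e_1+y\mathbf e_2).$$

**Lemma 7.** *(1) There is a $\lambda=O(k\log^2k)$ such that a table with $N\ge g^\lambda$ can be preprocessed in time $\tilde O(N^2)$ to support the following. For any row $(P_u)$ and column $(Q_v)$, a box query for $M_{uv}=P_u+Q_v$ takes time $\tilde O(\sqrt g)$. (2) Any $g^2$ vectors $M_{uv}$ can be preprocessed in time $O(g^{35})$, so that a box query takes time $O(\log g)$.*

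*Proof.* We search a cylindrical decomposition of the plane. Consider finitely many semialgebraic subsets of $\mathbb R$, and a nonempty list $(\theta_p)$ that includes all their boundary points. Call the expressions $(\theta_p+\theta_q)/2$ and $\theta_p\pm1$ its *samples*, where $p=q$ is allowed. For any real number, binary search in the sorted list identifies a sample that belongs to exactly the same subsets.

For fixed $x$, consider the $g^4$ sets $\{y:f_{uv}(x,y)\le f_{u'v'}(x,y)\}$. List the boundary points of each set in increasing order, padded with zeros to a fixed positive length. This gives $O(g^4)$ semialgebraic functions $\eta_p(x)$, and $O(g^8)$ samples $\bar\eta_w(x)$. Next consider the $O(g^{12})$ sets

$$\{x:\eta_p(x)\le\eta_q(x)\},\qquad\{x:f_{uv}(x,\bar\eta_w(x))\le f_{u'v'}(x,\bar\eta_w(x))\}.\tag{3}$$

List their boundary points $\xi_p$ in the same way, and let $\bar\xi_z$ be the $O(g^{24})$ samples. We use three kinds of lists:

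1. the list $(\xi_p)_p$;
2. for each $z$, the list $(\eta_p(\bar\xi_z))_p$;
3. for each $z,w$, the list $(f_{uv}(\bar\xi_z,\bar\eta_w(\bar\xi_z)))_{u,v}$.

Given $(x,y)$, search the first list for a sample $\bar\xi_z$ that belongs to the same sets (3) as $x$. The numbers $\eta_p(x)$ are then ordered like the numbers $\eta_p(\bar\xi_z)$. So the list of the second kind lets us locate $y$ among the $\eta_p(x)$ by binary search.

This gives a $w$ such that the functions $f_{uv}$ have the same order at $(x,y)$ as at $(x,\bar\eta_w(x))$. By (3), they have that order at $(\bar\xi_z,\bar\eta_w(\bar\xi_z))$ too. We return the smallest member of the corresponding list of the third kind. In all, the query uses $O(\log g)$ selections and evaluations of fixed formulas.

Every list entry depends on at most $17$ of the vectors $M_{uv}$, and there are $O(g^{32})$ lists. Part (1) follows from Lemma 6 with $c=32$. For part (2), sort the lists explicitly; their total length is $O(g^{34})$. ∎

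**Two Free Shares:** The next lemma already proves Theorem 2 for three heuristics, since we may take $s_3=1$. We state it for general $k$.

**Lemma 8.** *Fix positive shares $s_3,\dots,s_k$ under which no two of these heuristics tie on any instance. In time $O(n^{2-\varepsilon_k})$, with $\varepsilon_k=\Omega(1/(k\log^2k))$, we can find an assignment whose value $\Phi$ is at most that of the completing assignment of every positive vector $(s_1,s_2,s_3,\dots,s_k)$ without ties.*

*Proof.* Let $h(i)$ be the best heuristic for instance $i$ among $3,\dots,k$. Put

$$\alpha_i=\frac{\tau_{i,1}s_{h(i)}}{\tau_{i,h(i)}},\qquad\beta_i=\frac{\tau_{i,2}s_{h(i)}}{\tau_{i,h(i)}},\qquad\rho_i=\frac{\alpha_i}{\beta_i}.$$

Consider the conditions $s_1>\alpha_i$ and $s_2>\beta_i$. If neither holds, then $h(i)$ completes $i$. If exactly one holds, the corresponding heuristic completes $i$. Whenever at least one holds, the completing heuristic is $1$ if $s_1/s_2>\rho_i$, and $2$ otherwise.

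All partial load vectors below are sums over $O(1)$ orthogonal ranges of the points $(\alpha_i,\beta_i,\rho_i)$. A range tree, built in time $\tilde O(n)$, returns each of them in time $\tilde O(1)$.

Take $\lambda\ge100$ as in Lemma 7, and put $N=\lceil n^{1/3}\rceil$ and $g=\lfloor N^{1/\lambda}\rfloor$. The distinct values $\alpha_i$ cut the positive $s_1$-axis into open *gaps*. Merge $g$ consecutive gaps into a *block*, and $N$ consecutive blocks into a *strip*, both regarded as open intervals. Pad incomplete groups by repetition. Do the same on the $s_2$-axis with the values $\beta_i$. A *box* is a product of two blocks, and a *tile* is a product of two strips.

The lines $s_1=\rho_is_2$ cut the boxes into *wedges*. Each line is monotone, so it meets $O(n/g)$ boxes. Hence there are $O(n^2/g)$ wedges, and we can list them from the sorted values $\rho_i$. We make one box query per wedge.

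For a rectangle $(\alpha^-,\alpha^+)\times(\beta^-,\beta^+)$, call instance $i$ *contested* if $\alpha_i\le\alpha^-$ or $\beta_i\le\beta^-$. On a wedge inside the rectangle, the contested instances contribute a fixed load of the form $x\mathbf e_1+y\mathbf e_2$.

*Tiles that contain no point $(\alpha_i,\beta_i)$.* Define contested instances with respect to the tile. An uncontested instance has $\beta_i\ge\beta^+$ or, failing that, $\alpha_i\ge\alpha^+$. The load of the instances of the first type depends only on the gap of $s_1$. The load of those of the second type depends only on the gap of $s_2$.

These loads form a table whose rows and columns are the blocks of the tile, and we apply Lemma 7(1). There are $O(n^2/(gN)^2)$ tiles, so the preprocessing takes total time $\tilde O(n^2/g^2)$.

*The other tiles.* There are at most $n$ of them, and they contain $O(n^{5/3})$ boxes. Treat each such box separately, and define contested instances with respect to the box. The box contains fewer than $g^2$ distinct points $(\alpha_i,\beta_i)$. The lines of these points cut it into at most $g^2$ *sectors*.

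An uncontested instance can satisfy both $s_1>\alpha_i$ and $s_2>\beta_i$ only if its point is in the box, and then the sector decides between heuristics $1$ and $2$. So a sector and a pair of gaps $(u,v)$ define an assignment of the uncontested instances, with some load $M_{uv}$. Apply Lemma 7(2) to each sector. This takes total time $\tilde O(n^{5/3}g^{37})=O(n^{1.8})$.

In both cases, the answer to a query is the load vector of an assignment of all the instances, even if the chosen gaps miss the wedge. It is at least as good as the assignment at any point of the wedge without ties. We keep the best answer and recover its assignment in linear time.

The total time is $\tilde O(n^2/\sqrt g)$, so we may take $\varepsilon_k=1/(7\lambda)$. ∎

**Hyperplane Arrangement for $k$ Heuristics:** We now use the arrangement of [18] in the coordinates $x_j=\ln s_j$, taken modulo a common shift. Its hyperplanes are

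$$x_j-x_l=\ln(\tau_{i,j}/\tau_{i,l}).$$

*Proof of Theorem 2.* Perturb an optimal schedule so that all shares are positive and there are no ties. If the perturbation is small enough, every new completing heuristic was a completing heuristic before. By Lemma 1, some open cell of the arrangement therefore induces an optimal assignment.

The normals of the hyperplanes span the space, so the closure of this cell has a vertex $v$. Choose a point $x$ in the cell such that the numbers $x_j-v_j$ are distinct, and let $\pi_j$ be the rank of $x_j-v_j$. For all small $\eta>0$, the point $v+\eta\pi$ lies in the cell. Indeed, it is on the same side as $x$ of every hyperplane through $v$, and on the same side as $v$ of every other hyperplane.

The vertex $v$ lies on $k-1$ independent hyperplanes, whose pairs $\{j,l\}$ form a spanning tree on $[k]$. This tree has two leaves, which we rename $1$ and $2$. The other $k-3$ edges connect $3,\dots,k$, so they determine $v_3,\dots,v_k$ up to a shift.

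Enumerate the two leaves, the remaining tree, an instance for each of its edges, and the permutation $\pi$. For each of these $O(n^{k-3})$ choices, apply Lemma 8 with $s_j=e^{v_j}e^{\eta\pi_j}$ for $j\ge3$. The numbers $e^{v_j}$ are products of ratios of costs.

We never need the value of $\eta$. Lemma 8 uses the shares only to compare numbers of the form $ze^{\eta m}$, with $z>0$ and $m$ an integer. For small $\eta$ this is the lexicographic comparison of the pairs $(z,m)$. Heuristics $3,\dots,k$ do not tie, because the $\pi_j$ are distinct.

One of the calls returns an optimal assignment, and Lemma 1 turns it into an optimal schedule. ∎

**Relation to Convolution:** In the *$k$-ary convolution problem* we are given integer arrays $w_{jl}[-n..n]$, for $1\le j<l\le k$, with entries of absolute value at most $W$, where $W\geq1$. The task is to compute the minimum of $\sum_{j<l}w_{jl}[x_j-x_l]$ over integer vectors $x$ whose differences are in range.

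For $k=3$ this asks for the minimum of $w_{12}[y]+w_{23}[z]+w_{13}[y+z]$. A truly subquadratic algorithm for that problem gives one for $(\min,+)$-convolution [11].

**Theorem 9.** *For constant $k\ge3$, the $k$-ary convolution problem reduces in time $O(n)$ to resource sharing with $k$ heuristics and $O(n)$ instances. If $W\le n^\nu$, a schedule with relative error $n^{-3\nu-9}$ suffices.*

*Proof.* Put $\eta=1/(8k^2W)$, $\delta=\eta/n^4$, and

$$u_{jl}(z)=\delta z+\delta^2(kz^2/4+\eta w_{jl}[z]).$$

For each $j<l$ and each integer $-n<z\le n$, create an instance with cost $u_{jl}(z)-u_{jl}(z-1)$ on $j$ and cost $\delta$ on $l$. The first of these costs is positive and increases with $z$. For each $j$, add an instance with cost $1+\sum_{l>j}u_{jl}(-n)-(j-1)\delta n$ on $j$. All other costs are $4k^2$, and an optimal assignment uses none of them.

By an exchange argument, an optimal assignment gives $j$ the instances of the pair $(j,l)$ with $z\le z_{jl}$, for some $z_{jl}\in[-n,n]$. With $z_{lj}=-z_{jl}$, the loads of any assignment of this form are

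$$L_j=1+\sum_{l>j}u_{jl}(z_{jl})+\delta\sum_{l<j}z_{jl}.$$

Expand the square roots to second order, and use the identity

$$k\sum_{j<l}z_{jl}^2-\sum_j\Big(\sum_{l\ne j}z_{jl}\Big)^2=\sum_{j<l<m}(z_{jl}+z_{lm}+z_{mj})^2.$$

This gives

$$\Phi=k+\frac{\delta^2}8\Big(\sum_{j<l<m}(z_{jl}+z_{lm}+z_{mj})^2+4\eta\sum_{j<l}w_{jl}[z_{jl}]+O(\eta/n)\Big).$$

The first sum is a nonnegative integer. It vanishes exactly when $z_{jl}=x_j-x_l$ for some integer vector $x$. The second term has absolute value at most $1/4$. Hence the convolution minimum can be recovered from the optimal value of $\Phi$, known to within $o(\delta^2\eta)$. Finally, $\delta^2\eta=\Theta(W^{-3}n^{-8})$. ∎

## 4 Near Optimal Scheduler

The saving in Theorem 2 shrinks as $k$ grows. We now show that at any fixed inverse polynomial accuracy, the saving in the exponent can instead grow linearly with $k$.

**Theorem 10.** *For every $C>0$ there is a $\gamma>0$ with the following property. For every constant $k\ge3$, a schedule whose cost is at most $1+n^{-C}$ times the optimum can be computed deterministically on the real RAM in time $O(n^{(1-\gamma)(k-1)})$.*

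We rely on the following result. The first algorithms of this kind are due to Fischer; to Alman, Li, Pant, Pratt and Williams; and to Chan, Itakura, Ma and Yu (see the account in [6]).

**Theorem 11 ([6], Corollary 1.4 and Theorem 1.6).** *For every $p\ge3$ there is an $\alpha\in(0,1]$ such that the following can be decided deterministically in time $\tilde O(M^{p-\alpha})$. Given a $p$-partite, $(p-1)$-uniform hypergraph with at most $M$ vertices per part, is there a choice of one vertex per part such that every $p-1$ of them form an edge?*

**Algorithm overview:** We replace the square root by a Taylor polynomial, and describe a near optimal schedule by labels on the edges of a tree. We then split the heuristics into groups and reduce to hyperclique detection, as is done for polynomial constraint satisfaction in [14].

The obstacle is that many groups may compete for one instance. We show that after fixing a small fraction of the shares, either this never happens, or the schedule has a short description and can be found by enumeration.

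It suffices to achieve relative error $O(n^{-C})$ for every odd positive integer $C$. We first assume that $k$ is large in terms of $C$.

**Rounding the Costs:** Scale the costs so that $\sum_i\min_j\tau_{i,j}=1$. The optimal value of $\Phi$ then lies in $[1,\sqrt k]$. Put $q=1+n^{-C}$. Truncate every cost to the interval $[n^{-2C-1},n]$, round it up to an integer power of $q$, and add $n^{-2C}$ to every load.

These changes raise the optimum by at most $O(n^{-C})$. An assignment whose new value is $O(1)$ uses no cost that was lowered, so its original value is no larger than its new value. It therefore suffices to solve the modified problem with additive error $O(n^{-C})$.

From now on, costs and loads are the modified ones, and $\Phi^*=\Theta(1)$ is the modified optimum. Write $\tau_{i,j}=q^{t_{i,j}}$, where the $t_{i,j}$ are integers of absolute value $O(n^C\log n)$.

Fix an ordering of the heuristics. For a vector $x\in\mathbb Z^k$ of *positions*, let $\sigma_x$ send instance $i$ to the first heuristic that maximizes $x_j-t_{i,j}$. Let $P$ be the Taylor polynomial of degree $C$ of $\sqrt z$ at $z=1$. Since $C$ is odd, the Lagrange remainder shows that $P(z)\ge\sqrt z$ for all $z>0$. Thus

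$$F(x):=\sum_jq^{x_j}P\big(L_j(\sigma_x)q^{-2x_j}\big)\ \ge\ \Phi(\sigma_x).\tag{4}$$

Call $x$ *bounded* if $n^{-2C}\le q^{x_j}\le n$ for every $j$.

**Tree Points:** Consider a tree on $\{0,\dots,k\}$ rooted at $0$, and set $x_0=0$. The *label* of the edge from $j$ to its parent $l$ is $x_j-x_l$. Each edge has a list of $\tilde O(n)$ distinct allowed labels:

- if $l\ne0$, the integers within distance one of some $t_{i,j}-t_{i,l}$;
- if $l=0$, the multiples $z$ of $n^{C-1}$ with $n^{-2C}\le q^z\le n$.

A *tree point* is a vector $x$ all of whose labels are allowed.

**Lemma 12.** *For some ordering and some tree, there is a bounded tree point $x$ with $F(x)\le\Phi^*+O(n^{-C})$.*

*Proof.* Let $L^*$ be an optimal load vector, and put $s_j^*=\sqrt{L_j^*}$ and $x_j^*=\log_qs_j^*$. Note that $n^{-C}\le s_j^*=O(1)$. Every assignment satisfies

$$2\Phi(\sigma)\le\sum_j\big(s_j^*+L_j(\sigma)/s_j^*\big),$$

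with equality only if $L(\sigma)=L^*$. For a completing assignment of $s^*$, the right side is at most $2\Phi^*$. So every such assignment has load $L^*$.

Order the heuristics by decreasing fractional part of $x_j^*$. Then $\sigma=\sigma_{\lfloor x^*\rfloor}$ is a completing assignment of $s^*$. For integer $x$, the condition $\sigma_x=\sigma$ is the system

$$x_j-x_l\ge t_{i,j}-t_{i,l}+[\,l\text{ precedes }j\,]\qquad(i\in[n],\ j=\sigma(i),\ l\in[k]\setminus\{j\}).$$

Add the constraints $x_j\ge n^{C-1}\lfloor x_j^*/n^{C-1}\rfloor$. The integer solutions are bounded below, are closed under coordinatewise minimum, and include $\lfloor x^*\rfloor$. Let $x$ be the least solution.

The tight constraints connect every heuristic to $0$, since otherwise we could lower all the unconnected positions by one. So $x$ is a tree point. Also $|x_j-x_j^*|\le n^{C-1}$. Hence $x$ is bounded and $L_j(\sigma_x)q^{-2x_j}=1+O(1/n)$. Taylor's theorem now gives the bound on $F(x)$. ∎

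We try all orderings and all trees, of which there are constantly many. Fix the right ones, and call the point of Lemma 12 the *target*.

**Regions:** Cut each sorted list into $\tilde O(\sqrt n)$ *runs* of at most $\sqrt n$ consecutive labels. The *span* of a run is the interval between its least and greatest labels. A run has *scale* $\ell$ if the number of integers in its span lies in $[n^{\ell/4},n^{(\ell+1)/4})$. Every scale lies in $\{0,\dots,\Lambda-1\}$, where $\Lambda=4C+8$.

A *region* consists of a run for every edge, a set $A\ni0$ of *anchors*, and a position for every anchor. Its points are the vectors that have these anchor positions and in which the label above every non-anchor belongs to its run. A tree point and an anchor set determine a region containing that point.

For a non-anchor $j$, consider the path from $j$ up to its nearest anchor. Adding the spans on this path to the position of the anchor gives an interval $[x_j^-,x_j^+]$ that contains $x_j$ throughout the region. The *critical edge* of $j$ is the lowest edge of maximum scale on the path. For an anchor, the interval is a single point.

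For each instance put $\mu_i=\max_{l\in[k]}(x_l^--t_{i,l})$. Call $j$ a *contender* for $i$ if $x_j^+-t_{i,j}\ge\mu_i$. Throughout the region, $\sigma_x(i)$ is determined by the positions of the contenders. Every contender satisfies

$$\mu_i+t_{i,j}\in[x_j^-,x_j^+].\tag{5}$$

In the region of a tree point, all anchor positions and all $\mu_i$ are integers of absolute value at most $n^{C+1}$.

Put $h=8C+16$. A *pin* is an instance together with $h$ non-anchor contenders whose critical edges are distinct. Pins are *disjoint* if their sets of critical edges are disjoint.

**Lemma 13.** *Let $a\le k$. In time $\tilde O(n^{k+1-a})$ we can evaluate $F$ at every tree point whose region, for some set of at most $a$ anchors, has $a$ disjoint pins.*

*Proof.* Enumerate the anchor set, the scales of all the edges, and the contenders in each pin. There are constantly many choices, and they determine the critical edges. Next enumerate the anchor positions, and the values $i$ and $\mu_i$ for each pin. This gives $O(n^{a(2C+3)})$ choices.

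Now choose the runs in order of increasing scale, and from the root downwards within a scale. An edge in no pin has $\tilde O(\sqrt n)$ choices.

Suppose we reach the critical edge, of scale $\ell$, of a contender $j$ in a pin. The other runs on the path of $j$ are already chosen, and have scale at most $\ell$. By (5), the span of the new run must meet a known interval of length $O(n^{(\ell+1)/4})$. The spans in one list are disjoint, so only $O(n^{1/4})$ runs of scale $\ell$ do so.

Finally, choose a label in each run. The number of points generated is

$$\tilde O\big(n^{a(2C+3)}\cdot n^k\cdot n^{-ah/4}\big)=\tilde O(n^{k-a}).$$

Each step of the enumeration, and each evaluation of $F$, takes time $\tilde O(n)$. ∎

Choose a set $A_0\ni0$ of at most $\sqrt k+1$ vertices whose removal splits the tree into *pieces* of size at most $\sqrt k$. To find it, remove the root. Then repeatedly take a lowest vertex whose remaining subtree has more than $\sqrt k$ vertices, put it in $A_0$, and cut off that subtree.

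Call a region *tame* if its anchors include $A_0$ and the non-anchor contenders of every instance lie in at most $H=h\Lambda$ pieces.

Let $p=CH+2$, and let $\alpha$ be given by Theorem 11. Put

$$\delta=\frac{\alpha}{4p(C+1)(h+1)^\Lambda},\qquad a_r=(h+1)^r\lceil\delta k\rceil.$$

The numbers $p$, $\alpha$ and $\delta$ depend only on $C$. For large $k$ we have $|A_0|\le a_0$ and $a_\Lambda\le k$.

**Lemma 14.** *Either Lemma 13 finds the target with $a=a_r$ for some $r<\Lambda$, or the target has a tame region with at most $a_\Lambda$ anchors.*

*Proof.* Suppose that the first alternative fails. We construct sets $A_0\subseteq\dots\subseteq A_\Lambda$ with $|A_r|\le a_r$.

In round $r<\Lambda$, take a maximal family of disjoint pins in the region of the target with anchors $A_r$. It has fewer than $a_r$ members. Let $E_r$ be the set of their critical edges, and form $A_{r+1}$ by adding the lower endpoints of these edges to $A_r$. Then $|A_{r+1}|\le a_r+ha_r=a_{r+1}$. By maximality, the contenders of any one instance have fewer than $h$ distinct critical edges outside $E_r$.

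Adding anchors at their target positions can only shrink the intervals $[x_j^-,x_j^+]$, so it creates no new contenders. Let $j\notin A_\Lambda$ be a contender for $i$ in the last region. Then $j$ was a non-anchor contender for $i$ in every round.

The scale of the critical edge of $j$ never increases. Whenever this edge belongs to $E_r$, the new path of $j$ lies strictly below it, and the scale strictly decreases. This can happen at most $\Lambda-1$ times. So in some round the critical edge of $j$ lies outside $E_r$.

Over all rounds there are at most $h\Lambda$ such edges for instance $i$. The lower endpoint of a critical edge of $j$ lies in the same piece as $j$. Hence the last region is tame. ∎

**Lemma 15.** *In a tame region that has a bounded point, we can minimize $F$ over the bounded points, up to additive error $O(n^{-C})$, in time $O(n^{k/2-\alpha k/(2p)+O_C(\sqrt k)})$.*

*Proof.* Greedily distribute the pieces into $p$ groups, each with at most $k/p+\sqrt k$ heuristics. A *state* of a group is a choice of labels above its non-anchors. Since $A_0$ consists of anchors, a state determines all the positions in its group. Discard the states that violate boundedness.

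The bounded points of the region are now exactly the choices of one state per group. Each group has at most $M=n^{(k/p+\sqrt k)/2}$ states.

Substitute $L_j=n^{-2C}+\sum_i\tau_{i,j}[\sigma_x(i)=j]$ into (4) and expand. This gives $O(n^C)$ monomials, each of absolute value at most $n^{O_C(1)}$ at bounded points. A monomial depends on one position $x_j$ and on at most $C$ values $\sigma_x(i)$. By tameness, it depends on at most $CH+1=p-1$ groups. Thus $F=F_1+\dots+F_p$, where $F_u$ does not depend on group $u$.

Tabulate each $F_u$, rounded down to a multiple of $n^{-C}$, in time $n^{O_C(1)}M^{p-1}$. The rounded functions have $n^{O_C(1)}$ possible $p$-tuples of values. For each tuple, form a hypergraph on the states. Its edges that omit group $u$ are the choices on which the rounded $F_u$ takes the prescribed value.

Theorem 11 decides whether the tuple is attained. Take an attained tuple of least sum, and recover a point by repeatedly halving the parts. The total time is $n^{O_C(1)}\tilde O(M^{p-\alpha})$, which is the stated bound. ∎

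*Proof of Theorem 10.* For every ordering and every tree, run Lemma 13 with $a=a_0,\dots,a_{\Lambda-1}$. This takes time $\tilde O(n^{(1-\delta)k+1})$.

Also enumerate the regions that have at most $a_\Lambda$ anchors, with positions of absolute value at most $n^{C+1}$. Their number is

$$\tilde O\big(n^{k/2+(C+1)a_\Lambda}\big)=O\big(n^{k/2+\alpha k/(4p)+O_C(1)}\big).$$

Test each region for tameness in time $O(n)$, and apply Lemma 15 to the tame ones. A region without bounded points is recognized from its anchors and states, and is skipped. Since $\delta\le\alpha/(4p)$, the total time is $O(n^{(1-\delta)k+O_C(\sqrt k)})$.

By Lemmas 12 and 14, the best point found satisfies $F(x)\le\Phi^*+O(n^{-C})$. By (4), the same bound holds for $\Phi(\sigma_x)$. Lemma 1, applied to the original costs, gives the required schedule.

There is a threshold $k_0$, depending only on $C$, such that for $k\ge k_0$ this algorithm applies and takes time $O(n^{(1-\delta/2)(k-1)})$. For $3\le k<k_0$ we use Theorem 2 instead. The theorem follows with

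$$\gamma=\min\Big\{\frac\delta2,\ \min_{3\le k<k_0}\frac{\varepsilon_k}{k-1}\Big\}.\qquad∎$$

## References

1. J. Alman, J. Nogler, and V. Vassilevska Williams, *Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications*, arXiv:2612.46974.
2. J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783.
3. L. Barba, J. Cardinal, J. Iacono, S. Langerman, A. Ooms, and N. Solomon, *Subquadratic algorithms for algebraic 3SUM*, Discrete Comput. Geom. **61** (2019).
4. S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in real algebraic geometry*, second ed., Springer, 2006.
5. M. Bougeret, P.-F. Dutot, A. Goldman, Y. Ngoko, and D. Trystram, *Approximating the discrete resource sharing scheduling problem*, Int. J. Found. Comput. Sci. **22** (2011).
6. K. Bringmann and E. Gorbachev, *Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations*, arXiv:2612.27091.
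7. T. M. Chan, R. Itakura, Z. Ma, and Y. Yu, *3SUM made simpler (without matrix multiplication), k-SUM hypothesis refuted for odd k, and real 3SUM/APSP derandomized*, arXiv:2610.42012.
8. T. M. Chan, V. Vassilevska Williams, and Y. Xu, *Hardness for triangle problems under even more believable hypotheses: reductions from real APSP, real 3SUM, and OV*, STOC 2022.
9. B. Chazelle, H. Edelsbrunner, L. J. Guibas, and M. Sharir, *A singly exponential stratification scheme for real semi-algebraic varieties and its applications*, Theoret. Comput. Sci. **84** (1991), 77–105.
10. D. Coppersmith, *Rapid multiplication of rectangular matrices*, SIAM J. Comput. **11** (1982).
11. M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk, *On problems equivalent to (min,+)-convolution*, ACM Trans. Algorithms **15** (2019).
12. K. Efremenko, *3-query locally decodable codes of subexponential length*, SIAM J. Comput. **41** (2012).
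13. A. Grønlund and S. Pettie, *Threesomes, degenerates, and love triangles*, J. ACM **65** (2018).
14. A. Lincoln, V. Vassilevska Williams, and R. Williams, *Tight hardness for shortest cycles and paths in sparse graphs*, SODA 2018.
15. J. Matoušek, *Approximations and optimal geometric divide-and-conquer*, J. Comput. System Sci. **50** (1995).
16. N. Nisan and A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci. **49** (1994).
17. M. Petrik and S. Zilberstein, *Learning parallel portfolios of algorithms*, Ann. Math. Artif. Intell. **48** (2006).
18. T. Sayag, S. Fine, and Y. Mansour, *Combining multiple heuristics*, STACS 2006.
19. A. Schönhage, *Partial and total matrix multiplication*, SIAM J. Comput. **10** (1981).
20. M. Streeter, D. Golovin, and S. F. Smith, *Combining multiple heuristics online*, AAAI 2007.
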